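# Lower Bounds for Double Thompson Sampling in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the regret bounds of Double Thompson Sampling (D-TS) can be improved. Wu and Liu proved bounds of $O(K^2\log T)$ and $O(K\log T+K^2\log\log T)$ for this algorithm. They also conjectured that its variant D-TS$^+$ avoids paying for every Copeland winner. We first show that the quadratic dependence on $K$ is real. On a Condorcet dueling bandit with constant gaps, where $O(K\log T)$ regret is achievable, D-TS incurs $\Omega(K^2)$ regret within $K^2$ slots. It also incurs $\Omega(K^{3/2}/\log K)$ regret on every Condorcet instance. Next, for generic Copeland dueling bandits, we find the exact coefficient of $\log T$ in the number of comparisons of each pair, apart from a few pairs that arise only when the winner is unique. Finally, we disprove the conjecture. No tie-breaking rule that reads only the posterior sample stays within a bounded factor of the achievable regret, even with six arms. Breaking ties with posterior means does give the conjectured bound.

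## 1 Introduction

In a dueling bandit [2], a learner repeatedly selects two arms and observes which one is preferred. Its goal is to play a Copeland winner, an arm with the fewest losses [3]. An arm with no losses is a Condorcet winner. Double Thompson Sampling (D-TS), due to Wu and Liu [1], is a standard algorithm for this problem. It picks the first candidate by a majority vote on one posterior sample, and picks the opponent with a second sample.

The analysis in [1] leaves two questions open. First, its authors expected their bounds to be loose, and proposed to sharpen them by studying the majority vote. Second, their bound contains a term of order $K|\mathcal C^*|\log T$, where $\mathcal C^*$ is the set of winners. They designed a tie-breaking rule, D-TS$^+$, and conjectured that it concentrates on one winner and reduces this term to $O(K\log T)$, provided the winners differ in their exploration costs.

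Both questions concern the first candidate. The upper bounds control it only through confidence intervals, whereas a lower bound has to follow the vote itself. We find that the vote has two weaknesses. It is biased, because the second sample revisits opponents that have won and drops those that have lost. It is also noisy at the scale that matters: a winner that is selected with probability $t^{-\kappa}$ still costs a fraction $1-\kappa$ of its full exploration.

Our contributions are the following:

- We construct a Condorcet instance with constant gaps on which D-TS has $\Omega(K^2)$ regret, whatever the tie-breaking rule. We also give an $\Omega(K^{3/2}/\log K)$ bound for every instance whose winners lose to at most a quarter of the arms.
- We compute the logarithmic coefficients of D-TS pair by pair. Without a Condorcet winner, we show that the $\log\log T$ comparisons in the bound of [1] do occur.
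- We disprove the conjecture on D-TS$^+$, extend the counterexample to all rules based on the sample, and prove the conjectured bound for a rule based on posterior means.

## 2 Related Work

Komiyama et al. [4, 5] give asymptotic lower bounds for all consistent algorithms, together with matching algorithms. Such bounds cannot expose the effects studied here, since other algorithms avoid them. With a Condorcet winner and constant gaps, $O(K\log T)$ regret with no quadratic term is obtained in [6, 7, 8]. Li et al. [7] also suggest that the bound of D-TS is loose. As far as we know, the bounds of [1] remain the best available for D-TS and D-TS$^+$ (see the survey [9]), and no lower bound specific to them has been published.

We use the probability comparison of Agrawal and Goyal [10] and a pathwise form of the back substitution argument of [1]. Almost sure analyses of posterior sampling in traditional bandits appear in [11, 12]. Bias from adaptive sampling is well known for sample means [13]; here we show that it can hide a Condorcet winner. In pure exploration, Degenne and Koolen [14] show the importance of sticking to one of several correct answers, which is related to our positive result.

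## 3 System Model

There are $K$ arms and a preference matrix $P=[p_{ij}]$ with $p_{ij}+p_{ji}=1$ and $p_{ij}\ne1/2$ for $i\neq j$. We write $j\succ i$, and call $j$ a *superior* of $i$, if $p_{ji}>1/2$. Let $\Delta_{ij}=|p_{ij}-1/2|$ and $d_{ij}=D(p_{ij}\|1/2)$, where $D$ is the Bernoulli KL divergence. Then $2\Delta_{ij}^2\le d_{ij}\le4\Delta_{ij}^2$.

Let $L_i$ be the number of superiors of $i$, let $L=\min_iL_i$, and let $\mathcal C^*=\{i:L_i=L\}$. As in [1], comparing $i$ with $j$ costs
$$r_{ij}=\frac{L_i+L_j-2L}{2(K-1)},$$
and $R(T)$ is the expected total cost of $T$ slots. A comparison $(i,j)$ has first candidate $i$ and second candidate $j$. Over the first $t$ slots, $N_{ij}(t)$ counts the comparisons of $i$ and $j$ in either order, and $M_i(t)$ counts the slots with first candidate $i$.

**Algorithm.** Fix $\alpha>1/2$. Each pair has an independent uniform prior. In slot $t$, let $l_{ji}=\hat p_{ji}-\sqrt{\alpha\log t/N_{ij}(t-1)}$, where $\hat p_{ji}$ is the empirical mean, and let $l_{ji}=0$ if the pair has not been compared. Arm $i$ has a *certified loss* to $j\ne i$ if $l_{ji}\ge1/2$, and $j$ is *blocked* for $i$ if $l_{ji}>1/2$. In these terms, Algorithm 1 of [1] is as follows.

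1. Let $\mathcal C_t$ be the set of arms with the fewest certified losses.
2. Draw a matrix $\theta^{(1)}$ from the posterior. The *sampled score* of an arm is the number of arms it beats in $\theta^{(1)}$. Let $\mathcal A_t$ be the set of arms of $\mathcal C_t$ with the highest sampled score. A *tie-breaking rule* selects the first candidate $i\in\mathcal A_t$.
3. Draw fresh samples $\theta^{(2)}_{ji}$ and set $\theta^{(2)}_{ii}=1/2$. The second candidate maximizes $\theta^{(2)}_{ji}$ over $i$ and the unblocked arms.

**Tie-breaking rules.** A rule may use the history, $\theta^{(1)}$, and extra randomness. It is *sample-based* if it selects $i$ with probability $\phi_i(\theta^{(1)},\mathcal A_t)$ for a fixed measurable $\phi$. It is *neutral* if, in addition, $\phi$ commutes with relabeling the arms. D-TS selects uniformly. D-TS$^+$ minimizes the index
$$I_i(\theta)=\sum_{j:\theta_{ij}\ne1/2}\frac{r_{ij}(\theta)}{D(\theta_{ij}\|1/2)}$$
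at $\theta=\theta^{(1)}$, where $r_{ij}(\theta)$ is computed from $\theta$ and remaining ties are broken uniformly. Both rules are neutral. The *plug-in rule* minimizes the same index at the matrix of posterior means.

## 4 Regret Lower Bounds

### 4.1 $\Omega(K^2)$ Regret

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $\alpha>1/2$, all sufficiently large $K$, and every tie-breaking rule, there is a Condorcet dueling bandit with $\Delta_{ij}\ge c$ for all $i\ne j$ and*
$$R(K^2)\ge cK^2 .$$

On this instance and horizon, the algorithms of [6, 7, 8] have regret $O(K\log K)$. The $O(K^2\log T)$ bound of [1] is tight here up to its logarithmic factor.

The instance contains many *contenders*, whose comparisons with each other are noiseless. While a contender is the first candidate, its superiors are selected repeatedly and its inferiors about once. Repeated wins add up to $1/2$ to an expected sampled score, while a single loss subtracts only $1/4$. Thus each explored contender raises the scores of the remaining contenders. The Condorcet winner has a small margin and is dropped after its first lost comparison, so it gains less. Appendix A shows that it stays behind for $\Omega(K^2)$ slots.

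This instance has equal entries within columns, and the refined bound of [1] depends on differences within columns. The next result shows that no assumption on such differences gives a nearly linear dependence on $K$.

**Proposition 1.** *Let $K$ be sufficiently large. For every $P$ with $L\le K/4$ and every tie-breaking rule, $R(T)\ge T/10$ for all $T\le K^{3/2}/(200\log K)$.*

Both proofs use the following property of the majority vote.

**Lemma 1.** *Let $X_1,\dots,X_K$ be the scores in a uniformly random tournament, with $K$ large. Let $J$ be a nonempty set of arms with $i\notin J$, and let the numbers $h_j$, $j\in J$, have average at most $3\sqrt K/\log K$. Then*
$$\mathbb P\{X_j\le X_i+h_j\text{ for all }j\in J\}\le4/|J| .$$

*Proof.* Delete from each $X_j$ its game against $i$, and delete one game from $X_i$. The resulting scores $X'_j$ and $X'_i$ have the $\mathrm{Bin}(K-2,1/2)$ distribution function $F$, and $X_i'$ is independent of the others. Huber's inequality [15] states that tournament scores satisfy $\mathbb P\{X'_j\le k_j\ \forall j\in J\}\le\prod_jF(k_j)$. Since $F$ is log-concave on the integers, the required probability is at most $\mathbb E[F(X_i'+h)^{|J|}]$, where $h=\lceil4\sqrt K/\log K\rceil$.

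Let $G(x)=1-F(x-1)$. Within $O(\sqrt{K\log K})$ of $K/2$, a shift by $h+1$ changes the binomial mass function by a factor $1+o(1)$. Hence $1-F(x+h)\ge G(x)/3$ for $|x-K/2|\le2\sqrt{K\log K}$, and this inequality is trivial for smaller $x$. Larger values of $X_i'$ have probability at most $K^{-8}$. Since $G(X'_i)$ stochastically dominates a uniform variable, the expectation is at most $\int_0^1e^{-|J|u/3}du+K^{-8}\le4/|J|$. ∎

### 4.2 Exact Logarithmic Coefficients

We now fix $P$ and let $T\to\infty$. Sections 4.2 and 4.3 use two generic assumptions.

**Assumption 1:** $0<p_{ij}<1$ for all $i,j$.

**Assumption 2:** In each column $(p_{ji})_{j=1}^K$, the $(L+1)$-th largest entry occurs only once.

Let $s_i$ be the row of that entry in column $i$, and let $S_i$ be the set of rows of the $L$ larger entries. Let $O_i$ be the set of superiors of $i$ outside $S_i$. A winner has $s_i=i$ and $O_i=\emptyset$, and a non-winner has $s_i\in O_i$. For $j\succ i$, define
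$$n_{ji}=\begin{cases}\alpha/\Delta_{ij}^2,& j\in S_i,\\ 1/d_{ij},& j\in O_i\cap\mathcal C^*,\ \text{ or }\ j=s_i\text{ and }O_i\cap\mathcal C^*=\emptyset,\\ 0,&\text{otherwise.}\end{cases}$$
The pair $\{s_i,i\}$ is *exceptional* if the winner is unique and $L<L_i\le L+2$. A tournament has at most $2k+1$ arms with $k$ or fewer losses, so there are at most $2L+4$ exceptional pairs.

**Theorem 2.** *Under D-TS, every non-exceptional pair $j\succ i$ satisfies $N_{ij}(T)/\log T\to n_{ji}$, almost surely and in expectation. For an exceptional pair, all limit points lie in $[n_{ji},\alpha/\Delta_{ij}^2]$. In particular, if $|\mathcal C^*|\ge2$, then*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{j\succ i}r_{ij}n_{ji}.$$

With a Condorcet winner, the non-exceptional coefficients are $1/d_{ij}$ for pairs containing the winner and zero otherwise. This is the allocation of RMED1 [4], which accounts for the similar slopes observed in [1].

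We prove Theorem 2 through three lemmas. They hold almost surely under every tie-breaking rule. The proofs are in Appendix B.

**Lemma 2.** *If $j\in S_i$, then $N_{ij}(t)/\log t\to\alpha/\Delta_{ij}^2$.*

**Lemma 3.** *If $j\succ i$, then $d_{ij}N_{ij}(t)\ge\log(1+M_j(t))-o(\log t)$. If $j\in O_i\setminus\{s_i\}$, then $d_{ij}N_{ij}(t)=\log(1+M_j(t))+o(\log t)$.*

**Lemma 4.** *If $M_i(t)\to\infty$, then $N_{ij}(t)\to\infty$ for all $j\ne i$. If $L\ge1$, then $M_i(t)=\Omega(\log t)$ for every $i$, and every non-winner $j\in O_i\setminus\{s_i\}$ satisfies*
$$\liminf_{t\to\infty}\frac{N_{ij}(t)}{\log\log t}\ge\frac1{D(p_{ji}\|\max_kp_{ki})}.$$

The last statement covers at least $\binom{K-|\mathcal C^*|}{2}-K(L+1)$ pairs. Thus, for bounded $L\ge1$, there are $\Omega(K^2)$ pairs that attain the $\log\log T$ order proved in [1].

The term of order $KL\log T$ in [1] is also unavoidable. Lemma 2, Fatou's lemma, $\Delta_{ij}\le1/2$, and $\sum_iL_i=\binom K2$ give the following bound.

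**Corollary 1.** *Under every tie-breaking rule, $\liminf_{T\to\infty} R(T)/\log T\ge\alpha KL\big(1-\frac{2L}{K-1}\big)$.*

### 4.3 Limits of Tie-Breaking: D-TS$^+$

**Theorem 3.** *(a) Let $m\ge3$ be odd, $K\ge2m+2$, and $0<\delta\le0.1$. There is a nonempty open set of matrices with all gaps at least $\delta/2$ and with $m$ winners of pairwise distinct indices, on which every neutral rule has*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{mK}{40\delta^2}.$$
*On this set, the plug-in rule has $\limsup R(T)/\log T\le K/\delta^2+30\alpha mK$.*

*(b) For every sample-based rule and every $0<\delta\le0.05$, there is a six-armed instance with a unique winner of smallest index, on which*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{0.7}{\delta}.$$
*On this instance, the plug-in rule has $\limsup R(T)/\log T\le100\alpha$.*

*Both lower bounds hold even if only slots whose first candidate is a winner are counted.*

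Part (a) with $\delta=0.1$ disproves the conjecture in Section 4.3 of [1]. With $\delta=0.1/\sqrt m$ and fixed $\alpha$, D-TS$^+$ loses a factor $\Omega(m)$ in total regret, which can be linear in $K$. Part (b) shows that neither a better index nor a large difference between the indices solves the problem, as long as the index is evaluated at the sample.

The lower bounds follow from the next lemma. For $j\succ i$, put $\bar n_{ji}=\alpha/\Delta_{ij}^2$ if $j\in S_i\cup\{s_i\}$, and $\bar n_{ji}=1/d_{ij}$ otherwise.

**Lemma 5.** *Consider a sample-based rule and a winner $v$. Let $\mathcal B$ be a compact set of preference matrices that have entries in $(0,1)$ and the same relation $\succ$ as $P$. Suppose that $\int_{\mathcal B}\phi_v(\theta,\mathcal C^*)\,d\theta>0$ and*
$$\kappa:=\max_{\theta\in\mathcal B}\sum_{j\succ i}\bar n_{ji}D(p_{ji}\|\theta_{ji})<1 .$$
*Then almost surely $M_v(t)\ge t^{1-\kappa-o(1)}$. Moreover, for each $i$ with $v\in O_i\setminus\{s_i\}$, the number of comparisons $(v,i)$ is at least $(1-\kappa-o(1))\log t/d_{vi}$.*

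The upper bounds follow from the conjectured statement, which is true for the plug-in rule.

**Proposition 2.** *Suppose that $|\mathcal C^*|\ge2$ and that $w$ is the unique winner minimizing $I_w(P)$. Under the plug-in rule, almost surely $M_i(T)=O(\log T)$ for all $i\ne w$, and*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le I_w(P)+\sum_i\ \sum_{j\in S_i\cup\{s_i\},\,j\ne i}\frac{\alpha r_{ij}}{\Delta_{ij}^2}.$$

The proofs and the two constructions are in Appendix C.

## 5 Conclusions and Future Work

A sharper analysis cannot remove the quadratic dependence of D-TS on $K$, or the dependence of D-TS$^+$ on the number of winners. The second problem is fixed by evaluating the index at posterior means. The first persists under every tie-breaking rule.

Several questions remain. We only bracket the coefficients of the exceptional pairs. The constant in Theorem 1 is very small, and we have not studied for which $K$ the effect becomes visible. We also do not know whether the exponent $3/2$ in Proposition 1 is attained on well-separated transitive instances.

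# Appendices

## A Finite-Time Lower Bounds

Since $\hat p_{ji}\le1$, a certified loss in slot $t$ requires
$$N_{ij}(t-1)\ge4\alpha\log t>2\log t,\quad\text{and in particular } N_{ij}(t-1)\ge2.\tag{1}$$

### A.1 Proof of Theorem 1

Let $\epsilon=1/200$, $\gamma=10^{-4}$, and $\ell=\log^2K$. Let $\delta$ be a small absolute constant, and set $T=\delta K^2$. We ignore the rounding of $\epsilon K$, $\gamma K$, and $T$. In this subsection, $O$ and $\Omega$ hide absolute constants that do not depend on $\delta$, and $\tilde O$ hides powers of $\log K$. We take $K$ large in terms of $\alpha$ and $\delta$.

**Instance.** Arm 1 has $p_{1j}=1/2+\delta$ for all $j\ne1$. The other arms form two classes: $\gamma K$ *contenders*, and the remaining *dummies*. A contender beats a dummy with probability one. Each pair within a class is oriented by an independent fair coin, and the superior wins with probability one. Probabilities below include these coins, so the first comparison of such a pair has a fair outcome given the history. With probability $1-o(1)$, every non-winner has at least $\gamma K/3$ superiors among the contenders.

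**Notation.** A pair is *touched* once it has been compared. The *lead* $x_i$ of arm $i$ is its expected sampled score given the history, minus $(K-1)/2$. A pair of non-winners that has been compared $n$ times contributes $\pm(1/2-2^{-n-1})$ to the two leads.

Arm $i$ is *exhausted* if $M_i\ge\epsilon K$. Let $E$ be the set of exhausted contenders and $A$ the set of other contenders. Define
$$\Phi=\frac1K\sum_{i\ne1}\min\{M_i,\epsilon K\}.$$
Up to slot $T$, we have $\Phi\le\delta K$. At most $\Phi/\epsilon$ non-winners are exhausted, so $|A|\ge0.9\gamma K$.

We show that with probability $1-o(1)$ the following invariants hold up to slot $T$:

- **(I1)** $N_{ij}\le2\ell$ for all $i\neq j$.
- **(I2)** No arm of $A$ has a certified loss.
- **(I3)** $M_1\le80\Phi/\gamma+2\ell$. In particular, arm 1 is not exhausted.

This proves the theorem. Indeed, each slot whose first candidate is not arm 1 costs at least $\gamma/6$. Hence the regret averaged over the coins is at least $\gamma T/7$, and some outcome of the coins attains this value.

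We repeatedly use a counting bound. For adapted events $F_t$ with conditional probabilities $\pi_t$, with probability at least $1-2e^{-\ell}$,
$$\tfrac12\sum_{s\le t}\pi_s-\ell\le\sum_{s\le t}\mathbb 1(F_s)\le2\sum_{s\le t}\pi_s+\ell\quad\text{for all }t.\tag{2}$$
This is the maximal inequality for the supermartingales $\exp\sum_s\big(\pm\mathbb 1(F_s)-(e^{\pm1}-1)\pi_s\big)$. The conditioning may include the current first candidate. We apply (2) to polynomially many sequences.

We stop the process at the first failure of an invariant or of one of the estimates below. Each estimate relies only on the absence of earlier failures.

**a) The second candidate, and (I1).** By (I2), the first candidate $i$ has no certified loss, so no arm is blocked. Let $U_i$ be the set of other arms against which $i$ has never won a comparison, and let $W_i=\sum_{j\in U_i}(N_{ij}+1)$. Call a comparison $(i,j)$ with $j\ne i$ *regular* if $j\in U_i$, and *irregular* otherwise.

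For $j\in U_i$, the sample $\theta^{(2)}_{ji}$ is distributed as the largest of $N_{ij}+1$ uniform variables. The largest sample over $U_i$ is therefore the largest of $W_i$ uniform variables, and its location is independent of its value. For any other $j\ne i$, the sample exceeds $1-z$ with probability at most $\binom{N_{ij}+1}2z^2$. Therefore,
$$\mathbb P\{j\text{ is selected}\}\le\begin{cases}(N_{ij}+1)/W_i,&j\in U_i,\\ (N_{ij}+1)^2/W_i^2,&j\notin U_i,\ j\ne i,\\ 2^{-W_i},&j=i.\end{cases}\tag{3}$$

A non-winner has $W_i\ge\gamma K/3$. By (2) and (3), arm 1 is thus the second candidate in the first comparison of only $O(\delta K)$ pairs. With (I3), this gives $W_1\ge K/2$. So $W_i=\Omega(K)$ for all $i$. By (I1), an irregular comparison has probability $\tilde O(1/K)$ in each slot, and the first line of (3) is attained up to a factor $1-o(1)$. We obtain the following estimates.

- (i) No arm is compared with itself, so $M_i\le2K\ell$ for all $i$.
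- (ii) Each arm takes part in $\tilde O(1)$ irregular comparisons, and each pair in at most $\ell+1$.
- (iii) Each arm is the second candidate in the first or second comparison of a pair $O(\delta K)$ times.
- (iv) An arm that is not exhausted has at most $2\epsilon K$ touched pairs, and $K/2\le W_i\le2K$.

Here (i) is a union bound, and (ii) and (iii) follow from (2). For the upper bound on $W_i$ in (iv), note that a repeated comparison $(j,i)$ with $j\in U_i$ is irregular.

A regular comparison requires $N_{ij}\le4\alpha\log T$, since otherwise $j$ is blocked. Together with (ii), this maintains (I1).

**b) Invariant (I2).** In the first $K^{0.4}$ slots, the first repetition of a pair has probability $O(K^{-0.6})$ per slot. So with probability $1-o(1)$ there is none. After these slots, (1) shows that a certified loss requires $N_{ij}\ge0.8\log K$.

Fix a contender $i$ and another arm $j$. If $j\ne1$, we may assume that $j$ won their first comparison. While $i\in A$, the pair is compared again with probability at most $(N_{ij}+1)h$, where:

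- $h=2/K$ in the at most $2\epsilon K$ slots whose first candidate is $i$, or is $j$ when $j=1$;
- $h=\tilde O(K^{-2})$ in the at most $2K\ell$ slots whose first candidate is $j$ when $j\ne1$.

Label these slots by the first candidate and its running count. The weights $h$ of all labels sum to at most $5\epsilon=1/40$. A given set of $n$ labels carries comparisons $2,\dots,n+1$ of the pair with probability at most $(n+1)!\prod h$. Summing over such sets, the pair reaches $n+1$ comparisons while $i\in A$ with probability at most $(n+1)40^{-n}$. For $n+1=\lceil0.8\log K\rceil$, this is $O(K^{-2.9})$. A union bound over pairs gives (I2).

**c) The leads of the non-winners.** Consider a slot whose first candidate is a non-winner $i$ that is not exhausted. It pairs $i$ with a new contender with probability at most $2\gamma$. By (2) and (iii), $i$ meets at most $\gamma K/10$ contenders before it is exhausted. By (iv), each such slot therefore pairs $i$ with a new contender with probability at least $\gamma/4$, and with a new dummy with probability at least $1/4$. Hence, as first candidate, $i$ makes the first comparison with at least
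$$\tfrac\gamma8\min\{M_i,\epsilon K\}-\ell\tag{4}$$
arms of each class.

Within the class of $i$, define three quantities:

- $Z_i$ is the number of inferiors that $i$ has met, minus the number of superiors that it has met.
- $V_i$ is the number of inferiors compared with $i$ at least twice.
- $Y_i$ is the number of superiors compared with $i$ at least twice.

The variable $Z_i$ is a fair random walk with fewer than $K$ steps, so $|Z_i|\le K^{0.6}$ for all $i$ and all slots, with probability $1-o(1)$. By (ii) and (iii), $V_i=O(\delta K)$. The contribution to $x_i$ from its own class is thus at most
$$\tfrac14|Z_i|+\tfrac14V_i-\tfrac18Y_i\le O(\delta K)-\tfrac18Y_i.\tag{5}$$

We claim that $Y_i=\Omega(K)$ for $i\in E$. In each of its first $\epsilon K/2$ slots as first candidate, $i$ meets a new contender that beats it with probability at least $\gamma/8$. So it meets $\Omega(K)$ such arms. In each of its next $\epsilon K/2$ slots, either half of these arms have already been compared with $i$ twice, or $Y_i$ increases with probability $\Omega(1)$ by (iv). The claim follows from (2).

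For small $\delta$, (5) is therefore $-\Omega(K)$ for each $i\in E$. The within-class contributions sum to zero over all contenders, so those of the arms of $A$ sum to $\Omega(K|E|)$.

Each touched pair between $A$ and the dummies adds at least $1/4$ to $\sum_{j\in A}x_j$. We count these pairs by summing (4) over $A$ and the dummies. By (iii), at most $O(\delta K|E|)$ of the pairs counted for dummies involve $E$ and have to be discarded. Pairs containing arm 1 subtract less than $K$ in total. Altogether, $\sum_{j\in A}x_j\ge\Omega(K\Phi)-\tilde O(K)$. So for an absolute constant $c_1>0$,
$$\frac1{|A|}\sum_{j\in A}x_j\ge c_1\Phi-\tilde O(1).\tag{6}$$

We also need the leads of exhausted arms. An exhausted contender has met at least $\epsilon K/8-\ell$ dummies, so its lead is at least $\epsilon K/32-\gamma K/2-\ell=\Omega(K)$. By (4) and (5), the lead of an exhausted dummy is $-\Omega(K)$.

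**d) The lead of the winner.** There are $K\Phi$ slots whose first candidate is a non-exhausted non-winner. Each touches a new pair of arm 1 with probability at most $2/K$. Hence the number of touched pairs of arm 1 is at most
$$M_1+\Phi/\epsilon+4\Phi+\ell=O(\Phi+\ell).\tag{7}$$

After one win and $n$ losses, the posterior probability of being the superior is $(n+3)2^{-n-2}$. After no win and $n$ losses, it is $2^{-n-1}$. A regular comparison of a pair $\{1,j\}$ with current count $n$ therefore changes $x_1$, in conditional expectation, by
$$\delta(n+2)2^{-n-2}\pm n2^{-n-3}.$$
The sign is plus if arm 1 is the first candidate, and minus otherwise. There are three kinds of steps.

- For regular comparisons $(j,1)$, the conditional expectations sum to at most $3\delta/2$ per touched pair.
- In a slot with first candidate 1, the expected change is at most
$$\frac\delta2+\frac2K\sum_{j\in U_1}(N_{1j}+1)N_{1j}2^{-N_{1j}-3}+\tilde O(1/K)=O(\delta),$$
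because the sum has $O(\delta K)$ nonzero terms, all bounded.
- Irregular comparisons $(j,1)$ contribute $\tilde O(1)$ in total, by (ii).

By (7) and (I1), there are $\tilde O(\Phi+1)$ steps of the first two kinds. Azuma's inequality, with a union bound over the number of steps, bounds their total deviation by $\tilde O(\sqrt{\Phi+1})\le\delta\Phi+\tilde O(1)$. Thus $x_1\le O(\delta\Phi)+\tilde O(1)$. We fix $\delta$ small enough that
$$x_1\le c_1\Phi/2+\tilde O(1).\tag{8}$$

**e) Invariant (I3).** We claim that, given the history,
$$\mathbb P\{\text{arm 1 is the first candidate}\}\le\frac{20}{\gamma K}\,\mathbb P\{\Phi\text{ increases}\}+K^{-3}.\tag{9}$$
If some contender $j\in\mathcal C_t$ has $x_j\ge x_1+K^{0.51}$, Hoeffding's inequality bounds the left side by $K^{-3}$.

Suppose that there is no such contender. Since $A\subseteq\mathcal C_t$, (6) and (8) give $\Phi=O(K^{0.51})$ and $x_1\le O(K^{0.51})$. The number of touched pairs is at most $K\Phi/\epsilon+M_1=O(K^{1.51})$. Let $J$ consist of the arms of $A$ with at most $K^{0.8}$ touched pairs. Then $|A\setminus J|=O(K^{0.71})$, so $|J|\ge\gamma K/2$. By (6), (8), and our supposition,
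$$\sum_{j\in J}(x_1-x_j)\le\tilde O(K)+|A\setminus J|\,K^{0.51}=O(K^{1.22}).$$

In the sampled tournament, replace each touched pair by a fresh fair coin. This gives a uniformly random tournament with scores $X_j$. By (7) and Hoeffding's inequality, the sampled score of every $j\in J\cup\{1\}$ is within $K^{0.45}$ of $X_j+x_j$, except with probability $e^{-K^{\Omega(1)}}$. Lemma 1, with $h_j=x_1-x_j+2K^{0.45}$, now shows that $1\in\mathcal A_t$ with probability at most $10/(\gamma K)$.

Exhausted contenders have lead $\Omega(K)$, so by our supposition they are not in $\mathcal C_t$. Exhausted dummies have lead $-\Omega(K)$, so by (6) and Hoeffding's inequality they are selected with probability $o(1)$. Hence $\Phi$ increases with probability at least $1/2$, which proves (9).

Applying (2) to both events in (9) gives $M_1\le80\Phi/\gamma+2\ell$. This maintains (I3) and completes the proof. ∎

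### A.2 Proof of Proposition 1

Let $m=\lfloor\sqrt K/\log K\rfloor$. Stop the process when an arm has taken part in $m$ comparisons, when a pair of distinct arms is repeated within the first 100 slots, or when such a pair has been compared nine times. By (1), there are no certified losses before stopping.

The sampled scores can be coupled to lie within $m$ of the scores of a uniformly random tournament. By Lemma 1, each arm is the first candidate with probability at most $5/K$. Given the first candidate $i$, the sample of an arm $j\ne i$ has density at most 9 and competes with at least $K-m-2$ uniform samples. So $j$ is selected with probability at most $9/(K-m-1)\le10/K$.

In each slot, a given arm is thus used with probability at most $15/K$, and a given pair with probability at most $100/K^2$. The probability of stopping by slot $T$ is at most
$$K\Big(\frac{15eT}{Km}\Big)^m+\frac{10^6}{K^2}+K^2\Big(\frac{100T}{K^2}\Big)^9=o(1).$$

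Before stopping, all opponents that $i$ has not met are equally likely, and the other arms have total probability $o(1)$. So the second candidate is uniform up to $o(1)$ in total variation. The average of $L_j$ is $(K-1)/2$, so each slot costs at least $\frac14-\frac{L}{2(K-1)}-o(1)\ge\frac18-o(1)$ in expectation. ∎

## B Asymptotic Analysis

### B.1 Preliminary: Pathwise Estimates

From now on, statements about random quantities hold almost surely, and their constants may depend on $P$ and on the sample path. We use two standard facts.

**(F1)** For adapted variables in $[0,1]$, their sum and the sum of their conditional expectations converge or diverge together. If they diverge, their ratio tends to one [16]. We condition on the history, or on the history and the current first candidate.

**(F2)** After $n$ comparisons with empirical mean $\hat p$, the posterior density at $\theta$ lies between $e^{-nD(\hat p\|\theta)}$ and $(n+1)e^{-nD(\hat p\|\theta)}$. This is the usual entropy bound on binomial coefficients.

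Fix $y\in(0,1)$ with $y\ne p_{ji}$. Let $\tau_n$ be the posterior mass, after $n$ comparisons, of the side of $y$ that does not contain $p_{ji}$. By (F2) and the strong law,
$$\tau_n=e^{-nD(p_{ji}\|y)+o(n)},\qquad\sum_n\tau_n<\infty,\qquad\sup_n\tau_n<1.\tag{10}$$

A pair $j\succ i$ is *reversed* in slot $t$ if $\theta^{(1)}_{ji}<1/2$. Let $q_{ji}(t)$ be the conditional probability of this event. Reversals of different pairs are conditionally independent. By (10), the probability that no pair is reversed is bounded away from zero. We also use the inequality $\alpha d_{ij}/\Delta_{ij}^2\ge2\alpha>1$.

**Lemma 6.** *Under every tie-breaking rule, the following hold for $i\neq j$ and $\varepsilon>0$.*

1. *For large $t$, a certified loss of $i$ to $j$ implies $j\succ i$ and $N_{ij}(t)\ge(1-o(1))\alpha\log t/\Delta_{ij}^2$.*
2. *If $p_{ji}<y<1$, only finitely many slots have first candidate $i$, $\theta^{(2)}_{ji}\ge y$, and $N_{ij}(t-1)D(p_{ji}\|y)>(1+\varepsilon)\log M_i(t)$.*
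3. *$\limsup N_{ij}(t)/\log t\le\alpha/\Delta_{ij}^2$. Also, $\mathbb E[(N_{ij}(T)-a\log T)^+]=O(1)$ for some deterministic $a$.*
4. *If $1/2<y<p_{ki}$, only finitely many slots have first candidate $i$, arm $k$ unblocked, and a second candidate whose sample is at most $y$.*

*Proof.* Part 1 follows from (1) and the strong law.

For Part 2, by (10) the event has conditional probability $O(m^{-1-\varepsilon/2})$ in the $m$-th slot with first candidate $i$. Apply (F1). Taking $y=1/2$ gives the following consequence:
$$\text{if }j\succ i,\text{ then eventually }(j,i)\text{ is compared only when }d_{ij}N_{ij}(t-1)\le(1+\varepsilon)\log M_j(t).\tag{11}$$

For Part 3, let $j\succ i$. If $t$ is large and $N_{ij}(t-1)\ge(1+\varepsilon)\alpha\log t/\Delta_{ij}^2$, then $j$ is blocked for $i$, and (11) excludes the other order. This gives the first claim.

For the second claim, put $g=\Delta_{ij}/2$ and consider comparisons made at counts $n\ge a\log T$. The number of counts with $\hat p_{ji}<1/2+g$ has finite mean. At all other counts, if $a$ is large, $j$ is blocked for $i$, and $(j,i)$ has probability at most $(n+1)e^{-2ng^2}\le1/T$ per slot.

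Part 4 uses the comparison of [10]. Consider a slot with first candidate $i$ and $k$ unblocked. Let $\tau$ be the probability that $\theta^{(2)}_{ki}\le y$, and let $\rho$ be the probability that all other unblocked samples are at most $y$. The event has probability $\tau\rho$, while $k$ is selected with probability at least $(1-\tau)\rho$. So the event has probability $O(\tau\,\mathbb P\{k\text{ is selected}\})$. The sum of $\tau$ over the slots that compare $(i,k)$ is finite by (10). Two applications of (F1) finish the proof. ∎

By Part 3, almost sure bounds on $N_{ij}(T)/\log T$ carry over to expectations. For self-comparisons, we use Lemma 3 of [1]: if $\alpha>1/2$, the expected number of comparisons of a non-winner with itself is bounded in $T$. Its proof does not involve the tie-breaking rule. Therefore,
$$R(T)=\sum_{j\succ i}r_{ij}\,\mathbb E[N_{ij}(T)]+O(1).\tag{12}$$

Call a slot *free* if every arm has at least $L$ certified losses. For large $t$, each winner has at most $L$ certified losses, and hence so does the first candidate. In large free slots, $\mathcal C^*\subseteq\mathcal C_t$.

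If a large slot is not free, or its first candidate is a non-winner, then the first candidate has an unblocked superior. By Part 4, two distinct arms are then compared, with finitely many exceptions. Part 3 gives
$$\#\{\text{non-free slots up to }t\}=O(\log t),\qquad M_i(t)=O(\log t)\ \text{ for }i\notin\mathcal C^*.\tag{13}$$
Substituting this into Parts 2 and 4, for a non-winner $i$, a superior $k$, and an arm $j$ with $p_{ji}<p_{ki}$, we get
$$\#\{\text{comparisons }(i,j)\text{ up to }t\text{ made while }k\text{ is unblocked}\}=O(\log\log t).\tag{14}$$
When a non-winner $i$ is the first candidate in a large slot, some member of $S_i\cup\{s_i\}$ is unblocked. Thus for $j\notin S_i\cup\{s_i\}$, (14) bounds the number of all comparisons $(i,j)$.

### B.2 Proof of Lemma 2

The upper bound is Part 3 of Lemma 6. By (13), every interval $[t/2,t]$ with $t$ large contains a free slot. So it suffices to prove the lower bound at free slots $t$. If $i$ has certified losses to all of $S_i$, apply Part 1.

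Otherwise, $i$ is a non-winner with a certified loss to some $j\in O_i$, and $N_{ij}(t)\ge(1-o(1))\alpha\log t/\Delta_{ij}^2$. Let $u\le t$ be the last slot in which all of $S_i$ was blocked, with $u=1$ if there is none. By (11) and (14),
$$N_{ij}(t)\le\max\{N_{ij}(u),(1+\varepsilon)\log t/d_{ij}\}+o(\log t).$$
For $1+\varepsilon<2\alpha$, this forces $N_{ij}(u)\ge(1-o(1))\alpha\log t/\Delta_{ij}^2$. Part 3 then gives $\log u\sim\log t$, and Part 1 at slot $u$ gives the claim. ∎

For $j\in S_i$, it follows that $q_{ji}(t)\le t^{-2\alpha+o(1)}$. Hence **these pairs are reversed only finitely often**.

### B.3 Proof of Lemma 3

Let $j\succ i$. Eventually $i$ is not blocked for $j$. Every later slot with first candidate $j$ and $\theta^{(2)}_{ij}>1/2$ compares two distinct arms, so there are $O(\log t)$ such slots. By (F1),
$$\sum_{s\le t}\mathbb 1(j\text{ is the first candidate in slot }s)\,q_{ji}(s)=O(\log t).\tag{15}$$
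By (10), $q_{ji}(s)\ge\exp(-d_{ij}N_{ij}(t)-o(\log t))$ for all $s\le t$. This gives the lower bound. For $j\in O_i\setminus\{s_i\}$, the matching upper bound follows from (11) and (14). ∎

### B.4 Proof of Lemma 4

Suppose that $N_{ij}(t)=o(\log t)$, so that $j$ is eventually unblocked for $i$. Fix $y\in(\max_kp_{ki},1)$. When $i$ is the first candidate, all samples other than that of $j$ are below $y$ with probability bounded away from zero. By (10) and (F1), for every $\varepsilon>0$,
$$M_i(t)\,e^{-N_{ij}(t)(D(p_{ji}\|y)+\varepsilon)}=O(1+N_{ij}(t)).\tag{16}$$
In particular, if $N_{ij}$ is bounded, then so is $M_i$. This proves the first statement.

Now let $L\ge1$ and $k\in S_i$. By (11), there are at most $(1+o(1))\log t/d_{ik}$ comparisons $(k,i)$. Lemma 2 then gives $M_i(t)=\Omega(\log t)$. A non-winner $j\in O_i\setminus\{s_i\}$ has $N_{ij}(t)=o(\log t)$ by Lemma 3 and (13). Apply (16), and let $\varepsilon\downarrow0$ and $y\downarrow\max_kp_{ki}$. ∎

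### B.5 Proof of Theorem 2

Call a winner *leading* if its conditional probability of being the first candidate is bounded away from zero over all large free slots.

**Lemma 7.** *Let $w$ be leading and $w\succ k$. Then $M_w(t)=\Omega(t)$, $q_{wk}(t)\le t^{-1+o(1)}$, and $\sum_{s\le t}q_{wk}(s)=O(\log t)$. For any other pair $j\succ i$, there are $o(\log t)$ slots up to $t$ in which $i$ is the first candidate and both pairs are reversed.*

*Proof.* The first claim follows from (13) and (F1), and the second from Lemma 3 and (10). The third follows from (13), (15), and (F1). The last claim is trivial if $M_i$ is bounded. Otherwise $q_{ji}(t)\to0$ by Lemma 4, so $\sum_{s\le t}q_{wk}(s)q_{ji}(s)=o(\log t)$, and (F1) applies. ∎

Under D-TS every winner is leading, since $\mathcal A_t=\mathcal C^*$ in a large free slot with no reversal. Lemmas 2 and 3 and (13) therefore settle all pairs other than $\{s_i,i\}$. Fix a non-winner $i$, and write $s=s_i$.

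**a) Lower bound.** If $s$ is a winner, use Lemma 3. The only other case with $n_{si}>0$ is $O_i\cap\mathcal C^*=\emptyset$. In this case, suppose that $d_{is}N_{is}(T)\le(1-\varepsilon)\log T$ for arbitrarily large $T$.

The other pairs $\{j,i\}$ with $j\in O_i$ have $o(\log T)$ comparisons. So in the free slots of $[T/2,T]$, arm $i$ has no certified loss to $O_i$ and belongs to $\mathcal C_t$. With conditional probability at least $T^{-1+\varepsilon-o(1)}$, exactly the pairs $\{j,i\}$ with $j\in O_i$ are reversed. Then $i\in\mathcal A_t$, and it is selected with probability at least $1/K$. These probabilities sum to at least $T^{\varepsilon-o(1)}$, which contradicts (13) and (F1).

**b) Upper bound.** For an exceptional pair, use Part 3 of Lemma 6. Assume now that the pair is not exceptional. By (14), we may ignore comparisons $(i,s)$ made while a member of $S_i$ is unblocked. The remaining comparisons $(i,s)$ occur in free slots.

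By Lemma 7, two given pairs whose superiors are winners are reversed together with probability at most $t^{-2+o(1)}$. So eventually at most one such pair is reversed in each slot. Also, eventually no pair of Lemma 2 is reversed. A large free slot with first candidate $i$ thus falls into one of two cases.

- Some winner has no reversed win, and so has $L$ sampled losses. Then all pairs $\{j,i\}$ with $j\in O_i$ are reversed.
- The winner is unique and has exactly one reversed win. Then all but at most one of these pairs are reversed. Since $|O_i|\ge3$, one of the reversed pairs has a non-winner $j$. By Lemma 7, this case occurs $o(\log t)$ times.

In the first case, $\{s,i\}$ is reversed. By (10) and (F1), this eventually happens only when $d_{is}N_{is}(t-1)\le(1+\varepsilon)\log t$. Together with (11), this gives $N_{is}(t)\le(1+o(1))\log t/d_{is}$.

It remains to treat $n_{si}=0$. Here $s$ is a non-winner and $O_i$ contains a winner $w$. The first case reverses both $\{s,i\}$ and $\{w,i\}$, so it occurs $o(\log t)$ times by Lemma 7. There are $O(\log\log t)$ comparisons $(s,i)$ by (11) and (13). Hence $N_{is}(t)=o(\log t)$.

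The statements in expectation follow from Part 3 of Lemma 6 and (12). ∎

## C Tie-Breaking Rules

### C.1 Proof of Lemma 5

By Lemmas 3 and 6, $N_{ij}(t)\le(\bar n_{ji}+o(1))\log t$ for all $j\succ i$. By (F2) and the strong law, the posterior density is therefore at least $t^{-\kappa-o(1)}$ uniformly on $\mathcal B$. In a large free slot, $\theta^{(1)}\in\mathcal B$ implies $\mathcal A_t=\mathcal C^*$. So $v$ is selected with conditional probability at least
$$t^{-\kappa-o(1)}\int_{\mathcal B}\phi_v(\theta,\mathcal C^*)\,d\theta .$$
The bound on $M_v$ follows from (13) and (F1). Lemma 3 then gives $d_{vi}N_{vi}(t)\ge(1-\kappa-o(1))\log t$. By (14), only $O(\log\log t)$ of these comparisons have the order $(i,v)$. ∎

### C.2 Proof of Proposition 2

Since there are at least two winners, $L\ge1$. By Lemma 4, every pair is compared infinitely often, so the posterior means converge to $P$. The indices are continuous at $P$. Hence eventually no other winner is selected when $w\in\mathcal A_t$. Considering slots with no reversal shows that $w$ is leading.

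By the remark after the proof of Lemma 2, eventually every arm has at least $L$ sampled losses. Another winner can then be selected in a free slot only if a win of $w$ is reversed. This happens $O(\log t)$ times by Lemma 7 and (F1). With (13), we get $M_i(t)=O(\log t)$ for all $i\ne w$.

For $j\in O_i\setminus\{s_i\}$, Lemma 3 now gives $N_{ij}(t)=o(\log t)$ if $j\ne w$, and $N_{iw}(t)\sim\log t/d_{iw}$ if $j=w$. Bound the remaining pairs by Part 3 of Lemma 6, and apply (12). ∎

### C.3 Proof of Theorem 3

For a matrix $Q$, let $\mathcal B_\eta$ be the set of preference matrices whose entries are all within $\eta$ of those of $Q$.

**a) Many winners.** Write $m=2L+1$ and $n=K-m\ge2L+3$. Define $Q$ as follows.

- The winners are the elements of $\mathbb Z_m$. Winner $w$ beats $w+1,\dots,w+L$ with probability $0.7$.
- Each winner beats each of the other $n$ arms with probability $1/2+\delta$.
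- Among the other arms, $2L+3$ form a regular tournament and beat the rest. The remaining pairs are oriented arbitrarily. The winning probabilities among these $n$ arms are distinct numbers in $(0.8,0.9)$.

Every non-winner $i$ has at least $L+1$ superiors among the non-winners. So for small $\eta$, every $P\in\mathcal B_\eta$ satisfies Assumptions 1 and 2, and has $\mathcal C^*\subseteq O_i\setminus\{s_i\}$ for all non-winners $i$. Counting losses gives, for each winner $w$,
$$\sum_{i\notin\mathcal C^*}r_{wi}=\frac{nK}{4(K-1)}\in[K/8,K/4].$$

Rotation of $\mathbb Z_m$ preserves $Q$, $\mathcal B_\eta$, and Lebesgue measure. For a neutral rule, the $m$ integrals $\int_{\mathcal B_\eta}\phi_w(\theta,\mathcal C^*)\,d\theta$ are therefore equal. They sum to the volume of $\mathcal B_\eta$, so all are positive. Thus Lemma 5 applies to every winner, with $\kappa\to0$ as $\eta\to0$, uniformly over $P\in\mathcal B_\eta$ and over neutral rules. Since $D(1/2+\delta\|1/2)\le4\delta^2$, Fatou's lemma gives the lower bound $mK/(40\delta^2)$ for small $\eta$.

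The indices of different winners are strictly monotone functions of disjoint sets of entries. So they are pairwise distinct on an open dense subset of the interior of $\mathcal B_\eta$, which is the required set.

On this set $I_w(P)\le K/\delta^2$. The double sum in Proposition 2 has at most $mK$ terms, each with gap at least $0.19$. This gives the bound for the plug-in rule.

**b) Six arms.** Define $Q=[Q_{ij}]$ by
$$Q_{12}=Q_{23}=Q_{31}=0.7,\qquad(Q_{1i},Q_{2i},Q_{3i})=(0.9,0.8,0.7)\ \text{ for }i=4,5,$$
$$Q_{45}=0.7,\qquad Q_{46}=0.9,\qquad Q_{56}=0.8,\qquad Q_{16}=Q_{26}=Q_{36}=\tfrac12+\delta .$$
The winners are $1,2,3$, and $L=1$. For each small $\eta$, some winner has a positive integral over $\mathcal B_\eta$. Hence one winner $v$ has this property for arbitrarily small $\eta$.

Choose a winner $u\ne v$, and obtain $P$ from $Q$ by setting $p_{u6}=0.7$. Assumptions 1 and 2 hold, and all winners lie in $O_6\setminus\{s_6\}$. Apply Lemma 5 to $P$ and to the sets $\mathcal B_\eta$, which remain centered at $Q$. As $\eta\to0$,
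$$1-\kappa\to1-\frac{D(0.7\|\frac12+\delta)}{D(0.7\|\frac12)}=\frac{0.7\log(1+2\delta)+0.3\log(1-2\delta)}{D(0.7\|\frac12)}\ge\frac{0.6\,\delta}{0.083}>7\delta .$$
Since $r_{v6}=0.4$ and $d_{v6}\le4\delta^2$, the comparisons $(v,6)$ alone give $\liminf R(T)/\log T\ge0.7/\delta$.

Finally, $I_u(P)\le0.9/0.08<12$, while each other winner has index at least $0.1/\delta^2\ge40$. The double sum in Proposition 2 has six nonzero terms, each with gap at least $0.3$. The plug-in rule therefore has $\limsup R(T)/\log T\le12+67\alpha\le100\alpha$. ∎
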